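\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Tr{\operatorname{Tr}}
\def\Id{\mathrm{Id}}
\def\cyc{\operatorname{cyc}}
\def\G{{\mathcal G}}
\def\I{{\mathcal I}}
\def\U{{\mathcal U}}
\def\B{{\mathcal B}}
\def\Lid{{\mathcal L}_{\mathrm{indel}}}
\def\Linv{{\mathcal L}_{\mathrm{inv}}}
\def\Lrel{{\mathcal L}_{\mathrm{rel}}}
\def\eps{\varepsilon}

\title{A sharp threshold for consistent distance estimation from entire sequences under the TKF91 model with inversions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study distance and phylogeny estimation from unaligned sequences that evolve by substitutions, insertions and deletions, as in the TKF91 model, and by uniformly random inversions. In the limit of long sequences, we show that any positive inversion rate per site creates a finite critical distance $t_c$, which we determine exactly. Up to and including $t_c$, word counts estimate the distance consistently. Beyond $t_c$ no method is consistent, even if it is given the entire sequences: the distributions at any two such distances are mutually contiguous. The same constant is the sharp bound on the diameter for consistent tree reconstruction.
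\end{abstract}

\section{Introduction}

A basic requirement of a phylogenetic method is statistical consistency: it should converge to the truth as the sequences get longer. Under the standard substitution models every evolutionary distance can be estimated consistently, and long branches only raise the sequence length that is needed~\cite{Steel,Mossel}. These models presuppose an alignment. For unaligned sequences, the first question is whether consistency is possible at all.

Under the TKF91 model of substitutions, insertions and deletions (indels)~\cite{TKF}, Thatte~\cite{Thatte} proposed to estimate distances from sequence lengths, in the limit where the insertion rate $\lambda$ increases to the deletion rate $\mu$. Fan, Legried and Roch~\cite{FLR20} showed that this cannot be done consistently. They later proved a similar result for $k$-mer counts with $k$ fixed, under a substitution model~\cite{FLR22}. In both cases the fault lies with the statistic. Indeed, Daskalakis and Roch~\cite{DR} obtain consistency under indels at all distances, by comparing letter counts in blocks at matching positions. See also~\cite{GZ,ARS}.

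Block methods need homologous sites to stay at about the same position. Genome rearrangements destroy this property, and they are one of the main reasons for using alignment-free methods~\cite{Chan}. The theory of rearrangement distances, for its part, takes homologous markers as given~\cite{WW,BD}. This leaves open whether the impossibility found in~\cite{FLR20,FLR22} becomes a property of the \emph{data} once sequences are rearranged.

We answer this question for the TKF91 model combined with the classical uniform model of inversions~\cite{NT,WW}. Let $q$ be the alphabet size, $\nu$ the substitution rate and $r$ the rate at which inversions break a given adjacency. Define $t_c$ as the unique positive solution of
\begin{equation}\label{E:tc}
2\sinh\big(t\sqrt{r^2+4\mu r}\,\big)=(q-1)\,e^{-(2\nu+2\mu+r)t}.
\end{equation}
We show that, as $\lambda\nearrow\mu$, distances $t\le t_c$ can be estimated consistently from word counts, while distances $t>t_c$ cannot be estimated consistently by any method. So there is a finite horizon that longer sequences do not move, and an alignment-free method reaches it. Beyond the horizon the lengths, the counts of words of bounded length and a bounded number of letters at the ends are asymptotically sufficient. In this sense the statistics studied in~\cite{FLR20,FLR22} are essentially all that is left. To our knowledge, even the existence of such a horizon is new.

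Our estimator is a centered spaced-word statistic in the spirit of~\cite{RCSW,MZHL}. Word counts play the role that short cycles play in the sparse block model~\cite{MNS}. The impossibility proof starts from a second moment written as a product over cycles, as in the broken sample problem~\cite{BH,PH,JWX}. There the hidden permutation is uniform. Here it is produced by a linear number of inversions and indels and is far from uniform, and this is the main difficulty. We handle it with two new estimates. They build on comparison of Dirichlet forms~\cite{DSC}, used for inversions in~\cite{Durrett}, and on the breakpoint graph~\cite{BP}.

\bigskip

{\bf Organization.} Section~\ref{sec:defs} defines the model. Section~\ref{sec:results} states the results and outlines the argument. Section~\ref{sec:proof} contains the proofs.

\section{Basic definitions}
\label{sec:defs}

Let $\mathcal A$ be an alphabet of size $q\ge2$ with a positive probability vector $\pi$. Let $a\mapsto\bar a$ be an involution of $\mathcal A$ that preserves $\pi$, such as DNA complementation or the identity. A sequence $X\in\mathcal A^n$ has \textbf{length} $|X|=n$. It has $n$ \textbf{sites} and $n+1$ \textbf{links}, one between any two adjacent sites and one at each end. The leftmost link is the immortal link of~\cite{TKF}.

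\begin{definition}[TKF91 model with inversions]
Let $\nu,r>0$ and $0<\lambda<\mu$. A sequence of length $n$ undergoes the following independent events.
\begin{itemize}
\item \emph{Substitution:} the letter at each site is redrawn from $\pi$ at rate $\nu$.
\item \emph{Deletion:} each site disappears at rate $\mu$.
\item \emph{Insertion:} at each link, a site with letter drawn from $\pi$ appears at rate $\lambda$.
\item \emph{Inversion:} each unordered pair of distinct links is \textbf{cut} at rate $r/n$. The segment between them is reversed, and each letter $a$ in it becomes $\bar a$.
\end{itemize}
\end{definition}

\noindent Thus every link is cut at rate $r$. The process is reversible with respect to
\[
\Pi(X)=\gamma_{|X|}\prod_{i=1}^{|X|}\pi(X_i),\qquad \gamma_n=\Big(1-\frac\lambda\mu\Big)\Big(\frac\lambda\mu\Big)^n .
\]
On a tree with edge lengths, we draw the root sequence from $\Pi$ and run the process along the edges. By reversibility the position of the root is irrelevant.

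\begin{definition}[History]
The \textbf{history} $H$ on $[0,t]$ records the initial length and the times and places of all indels and inversions, but no letters. It determines the \textbf{homology map} $\varphi$, which sends the initial position of each surviving site to its final position. It also determines which sites are \textbf{flipped}, that is, inverted an odd number of times.
\end{definition}

\noindent We write $\P_n$ for the law of the history with initial length $n$. Since $\gamma_n\lambda=\gamma_{n+1}\mu$ and inversions are involutions, the stationary history is invariant under time reversal.

\bigskip

{\bf Setting.} We fix $\pi,\nu,\mu,r$ and let $\lambda\nearrow\mu$. Equivalently $N:=\mu/(\mu-\lambda)\to\infty$, where $N-1$ is the expected length. Estimators may depend on these parameters. Let $P_t$ be the law of the sequences $(X,Y)$ at two leaves at distance $t$. Let $Q_t$ be the law under which $(|X|,|Y|)$ is distributed as under $P_t$ and all letters are i.i.d.\ with law $\pi$. Under $Q_t$ the lengths carry all the information about $t$, as in~\cite{FLR20}.

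For laws indexed by $N$, we write $P\lhd Q$ if $Q(E_N)\to0$ implies $P(E_N)\to0$, for all events $E_N$ and along any sequence $N\to\infty$. If $P\lhd Q$ and $Q\lhd P$, the laws are \textbf{mutually contiguous}. Then $\limsup\|P-Q\|_{TV}<1$, so no test tells them apart with probability tending to $1$. The positive constants $c,C$ do not depend on $N$ and may change from line to line.

\section{Main results}
\label{sec:results}

Our main theorem says that~\eqref{E:tc} is the exact limit of consistent distance estimation.

\begin{theorem}[Threshold for distance estimation]\label{T:main}
\leavevmode
\begin{enumerate}
\item[(a)] There is an estimator $\hat t$ such that $\hat t\to t$ in $P_t$-probability for every $t\in(0,t_c]$. It depends only on the counts in $X$ and $Y$ of words of length at most $k$, where $k=k(N)\to\infty$ slowly. Moreover, if $0<t_1\le t_c$ and $t_2>t_1$, then
\[
\|P_{t_1}-P_{t_2}\|_{TV}\to1\qquad\text{and}\qquad\|P_{t_1}-Q_{t_1}\|_{TV}\to1 .
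\]
\item[(b)] If $t_1,t_2>t_c$, then $P_{t_1},P_{t_2},Q_{t_1},Q_{t_2}$ are mutually contiguous. In particular,
\[
\limsup_{\lambda\nearrow\mu}\|P_{t_1}-P_{t_2}\|_{TV}<1 .
\]
\end{enumerate}
\end{theorem}

The comparison with $Q_t$ shows that $t_c$ is also the threshold for detecting homology between two sequences of given lengths. The next theorem applies to all reconstruction methods, whether or not they use distances.

\begin{theorem}[Threshold for phylogeny estimation]\label{T:tree}
\leavevmode
\begin{enumerate}
\item[(a)] Let $T_1,T_2$ be disjoint finite trees with edge lengths, possibly single points. Let each of $T$ and $T'$ be obtained by joining some point of $T_1$ to some point of $T_2$ by an edge of length greater than $t_c$. Then the laws under $T$ and $T'$ of the sequences at the vertices of $T_1\cup T_2$ are mutually contiguous.
\item[(b)] Fix $t_{\max}>0$ and a set of at least four leaves. There is an estimator of the unrooted topology that is consistent on all binary trees with positive edge lengths and diameter at most $t_{\max}$ if and only if $t_{\max}\le t_c$.
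\end{enumerate}
\end{theorem}

Let $\mathcal K_k(X)$ consist of the length, the $k$-mer counts, and the first and last $k$ letters of $X$. Let $P_t^{(k)}$ be the law obtained from $P_t$ when each of $X,Y$ is replaced, independently, by a uniformly random sequence with the same value of $\mathcal K_k$.

\begin{theorem}[Sufficiency beyond the threshold]\label{T:suff}
If $t>t_c$, then
\[
\lim_{k\to\infty}\ \limsup_{\lambda\nearrow\mu}\ \|P_t-P_t^{(k)}\|_{TV}=0 .
\]
\end{theorem}

\begin{remark}
Rare inversions already give a short horizon, because $t_c\sim\log(1/r)/(4\nu+4\mu)$ as $r\to0$. For $q=4$, uniform $\pi$, $\mu=\nu/10$ and $r=10^{-5}\nu$, we get $\nu t_c\approx2.58$, or about $1.9$ letter changes per site. The results are asymptotic and we give no rate of convergence. Theorem~\ref{T:tree}(b) is sharp for the class of trees of given diameter. It does not characterize the individual trees that can be recovered.
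\end{remark}

{\bf Proof idea.} Follow $s$ nearby sites. They all escape substitution and deletion with probability $e^{-(\nu+\mu)st}$. Each of the $s-1$ gaps between them evolves as a TKF91 length process, and is destroyed at rate $r$ times its size. Let $b_t$ be the kernel of this killed process. The centered counts of spaced words with $s$ letters are approximately Gaussian, and their squared correlations between $X$ and $Y$ add up to a quantity of order $\Lambda(2t)^s$, where
\begin{equation}\label{E:Lambda}
\Lambda(t):=(q-1)\,e^{-(\nu+\mu)t}\,\Tr b_t .
\end{equation}
Equation~\eqref{E:tc} turns out to be $\Lambda(2t)=1$. So the total signal in word counts is infinite exactly when $t\le t_c$. The hard part is to show that nothing else in the data helps. The proof has four steps.
\begin{enumerate}
\item We compute $\Tr b_t$ and expand the likelihood over sets of marked sites.
\item We construct the estimator for $t\le t_c$.
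\item For $t>t_c$ we bound a conditional second moment. Terms with at most $\delta N$ marks are bounded by a trace, which we control by comparing inversions with a dynamics that relocates clusters of marks. Terms with more marks matter only if a certain homology map has many short cycles, which we show is superexponentially unlikely.
\item We deduce contiguity in both directions, and then Theorems~\ref{T:tree} and~\ref{T:suff}.
\end{enumerate}

\section{Proof}
\label{sec:proof}

Throughout this section $N$ is large.

\bigskip

\noindent
{\bf Step 1a. Controlling lengths and gaps.} Inversions do not affect the length. Let $p_t(n,n')$ be the transition probabilities of the length process. The first lemma is a pointwise form of the estimates in~\cite{FLR20}.

\begin{lemma}\label{L:length}
Fix $t,K>0$ and $0<c_1<c_2$.
\begin{enumerate}
\item[(i)] $p_t(n,n')\le C/\sqrt n$ for all $n\ge1$ and all $n'$.
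\item[(ii)] $p_t(n,n')\ge c/\sqrt N$ if $n\in[c_1N,c_2N]$ and $|n-n'|\le K\sqrt N$.
\item[(iii)] At stationarity, $|X|/N$ converges to an exponential law, and the largest change of the length during $[0,t]$ is $O(\sqrt N)$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
The length at time $t$ is the sum of $n$ i.i.d.\ progenies and of the independent, tight progeny of the immortal link. The progeny law is geometric apart from its mass at $0$~\cite{TKF,FLR20}. It has mean $1-O(1/N)$, variance tending to $2\mu t$, bounded third moment, and mass at least $c$ at both $0$ and $1$. Hence its characteristic function has modulus at most $e^{-c\omega^2}$ for $|\omega|\le\pi$. Fourier inversion gives (i). By dominated convergence it also gives the local central limit theorem as $n,N\to\infty$, and so (ii). For (iii), $|X|$ is geometric, the drift $\lambda-(\mu-\lambda)|X|$ is bounded in $L^1$, and the martingale part has variance $O(N)$. Apply Doob's inequality.
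\end{proof}

Under indels, the number $g\ge1$ of links between two surviving sites jumps to $g+1$ at rate $\lambda g$ and to $g-1$ at rate $\mu(g-1)$. We call this the \emph{gap process}. Note that $g-1$ is a copy of the length process. For $\lambda=\mu$, define
\[
b_t(g,g')=\E_g\Big[\exp\Big(-r\int_0^tg_\tau\,d\tau\Big);\ g_t=g'\Big].
\]
This is a symmetric substochastic semigroup. Define $b^R_t$ on $\{1,\dots,R\}$ in the same way, but with the actual rate $\lambda$, with a rate $r'$ in place of $r$, and with the jump $R\to R+1$ suppressed. Put $\Delta=\sqrt{r^2+4\mu r}$.

\begin{lemma}\label{L:gap}
For $t>0$,
\[
\Tr b_t=\frac{e^{-rt/2}}{2\sinh(\Delta t/2)},
\]
and $\Tr b_t^R\to\Tr b_t$ as $(\lambda,r',R)\to(\mu,r,\infty)$. In particular the function $\Lambda$ in~\eqref{E:Lambda} is strictly decreasing and $\Lambda(2t_c)=1$.
\end{lemma}

\begin{proof}
By the branching property, $\sum_{g'}b_t(g,g')z^{g'-1}=\Psi_t(z)\Phi_t(z)^{g-1}$, where
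\[
\partial_t\Phi=\mu(1-\Phi)^2-r\Phi,\quad\Phi_0=z,\qquad\partial_t\Psi=-(r+\mu-\mu\Phi)\Psi,\quad\Psi_0=1 .
\]
Both functions are analytic near the closed unit disc, and $|\Phi_t|\le\Phi_t(1)<1$ on it. By Rouch\'e's theorem $\Phi_t$ has exactly one fixed point in the disc. It is $z_*=(2\mu+r-\Delta)/(2\mu)$, and the equations give $\Phi_t'(z_*)=e^{-\Delta t}$ and $\Psi_t(z_*)=e^{-(r+\Delta)t/2}$. Summing the Cauchy integrals for $b_t(g,g)$ gives
\[
\Tr b_t=\frac1{2\pi i}\oint_{|z|=1}\frac{\Psi_t(z)\,dz}{z-\Phi_t(z)}=\frac{e^{-(r+\Delta)t/2}}{1-e^{-\Delta t}} .
\]
For each $g$ we have $b^R_t(g,g)\to b_t(g,g)$. A $\mathrm{Bin}(g-1,e^{-\mu t})$ number of the original sites survives during $[0,t]$, so $b^R_t(g,g)\le Ce^{-cg}$. Dominated convergence finishes the proof.
\end{proof}

\noindent
{\bf Step 1b. Expanding the likelihood.} Choose an orthonormal basis $1,\chi_1,\dots,\chi_{q-1}$ of $L^2(\pi)$ in which each $\chi_c$ is even or odd under $a\mapsto\bar a$. A \emph{marking} $x$ consists of a length $n(x)$ and of $s=s(x)$ marked sites $i_1<\dots<i_s$ with \emph{colors} $c(1),\dots,c(s)\in\{1,\dots,q-1\}$. The marks divide the links into $s+1$ \emph{gaps}. The size of a gap is its number of links. The functions
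\[
\chi_x(X)=\mathbf 1\{|X|=n(x)\}\prod_{l=1}^s\chi_{c(l)}(X_{i_l})
\]
form an orthogonal basis of $L^2(\Pi)$, with $\|\chi_x\|^2=\gamma_{n(x)}$.

If all its marks survive, the history carries $x$ to a marking $\varphi(x)$. Given $H$, the letters of $X$ and $Y$ are independent except within homologous pairs. So their density with respect to i.i.d.\ letters is
\begin{equation}\label{E:density}
\prod_{i\in\mathrm{dom}\,\varphi}\Big(1+e^{-\nu t}\sum_{c=1}^{q-1}\pm\chi_c(X_i)\chi_c(Y_{\varphi(i)})\Big)=\sum_x\pm\,e^{-\nu s(x)t}\chi_x(X)\chi_{\varphi(x)}(Y).
\end{equation}
The sum is over the surviving markings of the initial length. Each flipped mark with $\chi_c$ odd contributes a minus sign.

\bigskip

\noindent
{\bf Step 2. Estimating distances up to $t_c$.} A \emph{pattern} $A$ of size $s\ge1$ is a list of $s$ colors and of the $s-1$ gap sizes between them. A \emph{placement} of $A$ is a marking with these colors and interior gaps. Let $F_A(X)=|X|^{-1/2}\sum_x\chi_x(X)$, summed over all placements of $A$, with $F_A=0$ for the empty sequence. This is a function of word counts.

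If $A,B$ have the same $s$ colors, and gaps $(g_l)$ and $(g_l')$, put
\[
K_t(A,B)=e^{-(\nu+\mu)st}\prod_{l=1}^{s-1}b_t(g_l,g'_l),
\]
and put $K_t(A,B)=0$ otherwise. Let $J$ be the signed permutation matrix that reverses a pattern, with a minus sign for each odd $\chi_c$. It is symmetric, commutes with $K_t$, and satisfies $J^2=\Id$. In this step, inner products and norms of matrices are Hilbert--Schmidt.

\begin{lemma}\label{L:stat}
Let $W$ be a finitely supported matrix with $WJ=W$, and let
$S=\sum_{A,B}W(A,B)F_A(X)F_B(Y)$. Then, in probability and uniformly for bounded $t$,
\[
\E[S\mid H]=\langle W,K_t\rangle+o(1),\qquad\operatorname{Var}(S\mid H)\le2\|W\|^2+o(1).
\]
Under $Q_t$, the mean of $S$ is $0$ and its variance is at most $\|W\|^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:length}(iii) we may condition on an initial length $n$ of order $N$ and assume that the length remains $(1+o(1))n$.

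Given $H$, the vectors $(F_A(X))$ and $(F_B(Y))$ are centered, with covariance matrices at most $\Id$. This gives the claim for $Q_t$. It also shows that their cross-covariance has operator norm at most $1$. Each summand $\chi_x$ shares a site, or a homologous site, with only boundedly many others. So all joint fourth cumulants are $O(1/N)$. Expanding the fourth moments into pairings and cumulants gives the variance bound.

By~\eqref{E:density},
\[
\E[S\mid H]=(|X||Y|)^{-1/2}\sum_A\sum_xe^{-\nu s(x)t}\xi_x,
\]
where $x$ ranges over the placements of $A$ in length $n$. Here $\xi_x=\pm W(A,B)$ if $\varphi(x)$ is a placement of $B$, and $\xi_x=0$ if a mark is deleted. Call $x$ \emph{intact} if its marks survive and no link between them is ever cut. Since $WJ=W$, in that case $\xi_x=W(A,B')$, where $B'$ is the final pattern read in the original order of the marks.

A set of $g$ links is cut at rate $rg(1-O(g/N))$. One inversion cuts both of two disjoint sets, of $g$ and $g'$ links, at rate $O(gg'/N)$. Hence the interior gaps of two placements with disjoint spans converge jointly to independent killed gap processes, uniformly in their positions. By Chebyshev's inequality, intact placements contribute $\langle W,K_t\rangle+o(1)$.

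It remains to show that two consecutive marks are unlikely to end within bounded distance once a link between them has been cut. Let $d$ be the number of links between them. Until the first such cut $d$ is tight, and the partner of that cut is a uniformly random link. So with probability $1-o(1)$ the cut makes $d\ge\sqrt N$. From then on follow $V=(1/d-1/\sqrt N)_+$, set to $0$ if either mark dies. Insertions do not increase $V$. Deletions increase it at mean rate at most $\mu/d\le\mu V+\mu/\sqrt N$. At most $2d'$ inversions change the distance to a given new value $d'$, so inversions increase $V$ at mean rate $O(1/\sqrt N)$. By Gronwall's inequality, $V$ has mean $O(1/\sqrt N)$ at time $t$. Thus the placements that are not intact contribute $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(a)]
Let $K_t^{(s)}$ be the block of $K_t$ on patterns of size $s$, and put
\[
\bar S_i(t)=\sum_{s\le i}\Tr\big(K^{(s)}_{t+t_c}(\Id+J)\big),\qquad v_i=\bar S_i(t_c).
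\]
Since $\Lambda(2t_c)=1$, we have $\Tr K^{(s)}_{2t_c}=(q-1)e^{-2(\nu+\mu)t_c}$ for every $s$. Pairing each color and each gap with its mirror image gives $|\Tr(K^{(s)}_{2t_c}J)|\le C\Lambda(4t_c)^{s/2}$, which is summable. Hence $v_i\to\infty$. The matrices $K_t$ and $\Id+J$ commute and are positive semidefinite, and $K_\tau\le e^{-(\nu+\mu)\tau}\Id$. So $\bar S_i$ is continuous and
\begin{equation}\label{E:decay}
\bar S_i(t+\tau)\le e^{-(\nu+\mu)\tau}\bar S_i(t)\qquad(t,\tau\ge0).
\end{equation}

The restriction of $K_{t_c}(\Id+J)$ to sizes $s\le i$ is trace class. Its squared norm is $2v_i$, and its inner product with $K_t$ is $\bar S_i(t)$. Restricting further to gaps below a large enough bound, we get a finitely supported $W_i=W_iJ$ with $\|W_i\|^2\le2v_i$ and $|\langle W_i,K_t\rangle-\bar S_i(t)|\le1$ for all $t$. Let $S_i$ be the corresponding statistic. By Lemma~\ref{L:stat}, for large $i$,
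\[
\limsup_{N\to\infty}\ \sup_{t\le i}P_t\big(|S_i-\bar S_i(t)|>v_i^{2/3}\big)\le Cv_i^{-1/3}.
\]
So if $i=i(N)\to\infty$ slowly enough, then for every $t$ we have $S_i=\bar S_i(t)+o(v_i)$ in $P_t$-probability and $S_i=o(v_i)$ in $Q_t$-probability.

Let $t_1\le t_c$. Then $\bar S_i(t_1)\ge v_i$, so $S_i/\bar S_i(t_1)\to1$ under $P_{t_1}$. By~\eqref{E:decay}, the minimizer $\hat t$ of $|\bar S_i(\cdot)-S_i|$ on $[0,t_c]$ tends to $t_1$. The same ratio tends to $0$ under $Q_{t_1}$, and it is at most $e^{-(\nu+\mu)(t_2-t_1)}+o(1)$ under $P_{t_2}$.
\end{proof}

\noindent
{\bf Step 3a. Reducing the second moment to return probabilities.} Step 3 is devoted to the following bound. The factor $\sqrt N$ is the contribution of the lengths.

\begin{lemma}[Conditional second moment]\label{L:second}
Let $t>t_c$ and $\eps_0>0$. There is a set $\G$ of histories on $[0,t]$, of probability at least $1-\eps_0$, such that the density $f$ of $\P(\G,\,(X,Y)\in\cdot\,)$ with respect to $\Pi\otimes\Pi$ satisfies $\|f\|_2^2\le C\sqrt N$.
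\end{lemma}

Group the initial links that lie between two sites into consecutive \emph{windows} of $D$ links, ignoring any remainder. Such a link is \emph{cleanly cut} if an inversion cuts it during $[0,t]$, before any insertion at it and before the deletion of either neighboring site. A window is \emph{quiet} if fewer than $4h$ of its links are cleanly cut. Let $\G$ be the event that
\begin{itemize}
\item the length stays in $\I=[c_1N,c_2N]$ and at most $c_3N$ indels occur;
\item at most $\eta N/D$ windows are quiet.
\end{itemize}
Fix $c_1,c_2,c_3$ so that the first condition fails with probability at most $\eps_0/2$. The constants $h$ and $\eta$ are chosen in Step 3d. To choose $D$, generate the inversions by letting each link pick a uniform partner at rate $r/2$. A link is cleanly cut if this clock rings before time $t$, before its insertion clock and before the deletion clocks of its neighbors. For every second link, these events are independent. So a window is quiet with probability at most $\P(\mathrm{Bin}(\lfloor D/2\rfloor,c)<4h)$. By Markov's inequality, for any $h,\eta$ we can fix $D$ so that $\P(\G)\ge1-\eps_0$.

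By~\eqref{E:density} and orthogonality,
\[
\|f\|_2^2\le\sum_{x,y}e^{-2\nu s(x)t}\,\frac{\gamma_{n(x)}}{\gamma_{n(y)}}\,\P_{n(x)}(\G,\ \varphi(x)=y)^2 .
\]
We reverse time in one of the two factors and concatenate the histories. Let $\psi$ be the homology map on $[0,2t]$. Let $\G_2$ be the event that the first half of the history and the reversed second half both lie in $\G$. Then
\begin{equation}\label{E:as}
\|f\|_2^2\le\sum_{s\ge0}a_s,\qquad a_s:=e^{-2\nu st}\sum_{x:\,s(x)=s}\P_{n(x)}(\G_2,\ \psi(x)=x).
\end{equation}

\medskip

\noindent
{\bf Step 3b. Comparing inversions with a simpler dynamics.} Consider markings of a fixed length $n$ with $s\ge1$ marks. Let $\eps\in(0,1/4)$ and an integer $R\ge1$ satisfy
\begin{equation}\label{E:sparse}
10R(s+1)\le\eps n .
\end{equation}
Inversions $\iota$ act on these markings with generator $-\Linv$, where
\begin{equation}\label{E:form}
\langle \zeta,\Linv \zeta\rangle=\frac r{2n}\sum_{x,\iota}\big(\zeta(x)-\zeta(\iota x)\big)^2 .
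\end{equation}
A gap is \emph{short} if its size is at most $R$, and \emph{long} otherwise. Let $V_R(x)$ be the total size of the short gaps. We also write $V_R$ for multiplication by this function.

The long gaps separate the marks into \emph{clusters}. There are two end clusters, possibly empty, attached to the ends of the sequence by short gaps. There are also $j\le s$ interior clusters, each of which is a pattern. Contract each cluster to a point. The $m$ links of the long gaps become the unit intervals of $[0,m]$. The interior clusters sit at integers $u_1<\dots<u_j$, at distance more than $R$ from each other and from $0$ and $m$. We call $(m,u)$ the \emph{skeleton} of $x$.

In the \emph{relocation dynamics}, each interior cluster jumps at rate $1$, without changing its pattern, to a uniform point of the set $\U$ of integers in $[0,m]$ at distance more than $R$ from $0$, $m$ and the other clusters. Its generator $-\Lrel$ is symmetric. Since $m\ge n-Rs$ and $|\U|\ge m-3Rs$, condition~\eqref{E:sparse} gives $|\U|\ge\max\{(1-\eps)m,\,n/2\}$.

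\begin{lemma}\label{L:compare}
As quadratic forms,
\[
\text{(i)}\quad\Linv\ge(1-2\eps)\,rV_R-\frac{4rR^2(s+1)^2}{\eps n},\qquad\qquad\text{(ii)}\quad\Linv\ge\frac{rR}{256}\,\Lrel .
\]
Both remain true if $\zeta(\iota x)$ in~\eqref{E:form} is given a minus sign for each mark inverted by $\iota$ whose $\chi_c$ is odd.
\end{lemma}

\begin{proof}
(i) A link is \emph{free} if it has $R$ consecutive unmarked sites on each side. At most $2R(s+1)$ links are not free. Call $(x,\iota)$ \emph{breaking} if $\iota$ cuts a free link and a link in a short gap. Both resulting gaps are long, so $(\iota x,\iota)$ is not breaking. Therefore
\[
\langle \zeta,\Linv \zeta\rangle\ge\frac rn\sum_{(x,\iota)\text{ breaking}}\Big((1-\eps)\zeta(x)^2-\frac1\eps \zeta(\iota x)^2\Big).
\]
Each $x$ belongs to at least $(1-\eps)nV_R(x)$ breaking pairs. If $(x,\iota)$ is breaking, then neither cut of $\iota$ is free in $\iota x$, since each is next to a piece of the short gap. So a given marking arises as $\iota x$ at most $(2R(s+1))^2$ times.

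(ii) Fix one interior cluster and the rest of the marking. Write $\zeta(u)$ for the value of $\zeta$ when this cluster is at $u\in\U$, and $\tilde \zeta(u)$ for the value when it is at $u$ and reversed. Call $u,v\in\U$ \emph{far} if $|u-v|\ge2R+2$. For any $u,u'$, at least half of $\U$ is far from both. Averaging over such intermediate points,
\begin{equation}\label{E:far}
\frac1{2|\U|}\sum_{u,u'}\big(\zeta(u)-\zeta(u')\big)^2\le\frac8n\sum_{u,v\text{ far}}\big(\zeta(u)-\tilde \zeta(v)\big)^2 .
\end{equation}
Summed over all choices of the cluster and the rest, the left side gives $\langle \zeta,\Lrel \zeta\rangle$.

Let $u,v$ be far, say $u<v$, and let $0\le d<R$. In the contracted picture, invert the points of $[u-d,v+d]$, and then the points of $[u+d+1,v-d-1]$. This moves the cluster between $u$ and $v$, reverses it, and restores all other clusters. We obtain $R$ paths of two inversions for each term on the right of~\eqref{E:far}.

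A path is determined by its initial marking, its first inversion and the cluster being moved. That cluster is within distance $R$ of one of the two cuts, which leaves at most four choices. The same holds for the final marking and the second inversion. Hence $R$ times the total of the sums on the right of~\eqref{E:far} is at most
\[
16\sum_{x,\iota}\big(\zeta(x)-\zeta(\iota x)\big)^2=\frac{32n}r\langle \zeta,\Linv \zeta\rangle .
\]
This proves (ii).

With signs, the proof of (i) is unchanged. In (ii) the marks outside the cluster are inverted zero or two times, so it suffices to multiply $\tilde \zeta$ by the sign of the cluster.
\end{proof}

\noindent
{\bf Step 3c. Bounding the terms with few marks.} This is the only place where $t>t_c$ is used.

\begin{lemma}\label{L:few}
There is $\delta>0$, not depending on $h,\eta,D$, such that $\sum_{s\le\delta N}a_s\le C\sqrt N$.
\end{lemma}

\begin{proof}
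By Lemma~\ref{L:length}(i), $a_0\le\sum_{n\in\I}p_{2t}(n,n)\le C\sqrt N$. Let $1\le s\le\delta N$. Marks are deleted at total rate $\mu s$. If we forbid these deletions, the marking is a Markov chain, reversible for the weights $\gamma_{n(x)}$. Under indels alone its gaps are independent gap processes. Let $-\Lid$ be this part of the generator, killed when the length leaves $\I$. Then
\begin{equation}\label{E:trace}
a_s\le e^{-2(\nu+\mu)st}\,\Tr e^{-2t(\Lid+\Linv)},
\end{equation}
where the matrices are finite and self-adjoint.

\emph{Choice of constants.} Since $\Lambda(2t)<1$, there is $z$ with $e^{-2(\nu+\mu)t}<z<1$ and $(q-1)z\Tr b_{2t}<1$. By Lemma~\ref{L:gap} we can fix $\eps\in(0,1/4)$ and an integer $Z$ such that, for $r'=(1-3\eps)r$ and all large $R$ and $N$,
\begin{equation}\label{E:constants}
(q-1)z\Tr b^R_{2t}\le1-\frac qZ,\qquad\vartheta:=\frac{e^{-2(\nu+\mu)t+\eps(2t+1)}}{z(1-\eps)}<1 .
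\end{equation}
Take $R=\lfloor(N/s)^{1/3}\rfloor$ and $\kappa=\eps rR/256$. If $\delta$ is small, then $R$ is large, \eqref{E:sparse} holds for all $n\in\I$, and the error term in Lemma~\ref{L:compare}(i) is at most $\eps s$. Combining (i) and (ii) with weights $1-\eps$ and $\eps$ gives
\[
\Linv\ge r'V_R-\eps s+\kappa\Lrel .
\]
Let $\Lid'$ be obtained from $\Lid$ by suppressing the jumps between gap sizes $R$ and $R+1$. This removes terms from the Dirichlet form, so $\Lid\ge\Lid'$. For self-adjoint matrices, $\Tr e^{M}$ is monotone in $M$, and $\Tr e^{M+M'}\le\Tr(e^Me^{M'})$ by the Golden--Thompson inequality~\cite{Bhatia}. So the trace in~\eqref{E:trace} is at most $e^{2\eps st}\,\mathsf T$, where
\[
\mathsf T:=\Tr\Big(e^{-2t(\Lid'+r'V_R)}\,e^{-2t\kappa\Lrel}\Big).
\]

\emph{Summing over clusters.} Both factors have nonnegative entries. In the first, short gaps stay short and long gaps stay long. Removing the killing outside $\I$ only increases its entries. It then becomes the product of $b^R_{2t}$ over the short gaps and of a stochastic kernel $\Gamma$ on skeletons.

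The second factor fixes $m$ and the end clusters. It moves the interior clusters in a way that does not depend on their patterns. For a permutation $\sigma$ of $\{1,\dots,j\}$, let $\Theta(v,u;\sigma)$ be the probability that, for every $l$, the cluster starting at $v_l$ ends at $u_{\sigma(l)}$.

On patterns with short gaps, define $M(A,B)=z^{\text{size of }A}\prod_lb^R_{2t}(g_l,g'_l)$ if the colors agree, and $M(A,B)=0$ otherwise. The eigenvalues of $M$ lie in $[0,1]$. So for every $\ell\ge1$, by~\eqref{E:constants},
\[
\Tr M^\ell\le\Tr M=\frac{(q-1)z}{1-(q-1)z\Tr b^R_{2t}}\le Z .
\]
Multiply $\mathsf T$ by $z^s$ and sum over all clusters, dropping the constraints on the total length and number of marks. Each end cluster contributes $\sum_{i\ge0}((q-1)z\Tr b^R_{2t})^i\le Z$. The interior clusters contribute a factor $\Tr M^\ell$ for each cycle of $\sigma$, where $\ell$ is its length. Writing $\cyc\sigma$ for the number of cycles,
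\begin{equation}\label{E:factor}
z^s\,\mathsf T\le Z^2\sum_{j\le s}\sum_m\sum_{u,v}\Gamma\big((m,u),(m,v)\big)\sum_\sigma Z^{\cyc\sigma}\,\Theta(v,u;\sigma),
\end{equation}
where the values of $m$ that occur lie in $[c_1N/2,2c_2N]$.

\emph{Summing over permutations.} Put $p=e^{-2t\kappa}$. The clusters that never jump form a given set of size $i$ with probability at most $p^i$. Given $u$ and $v$, the values of $\sigma$ on this set are forced. Every other cluster must land on a prescribed point at its last jump. Given the clocks and the past, this has probability at most $1/((1-\eps)m)$.

Contracting the $i$ forced arrows identifies the possible $\sigma$ with the permutations of $j-i$ points, and removes at most $i$ cycles. For permutations of $l$ points,
$\sum Z^{\cyc}=Z(Z+1)\cdots(Z+l-1)\le l!\,(l+1)^Z$. Therefore
\[
\sum_\sigma Z^{\cyc\sigma}\Theta(v,u;\sigma)
\le\frac{(s+1)^Z}{(1-\eps)^{s}}\sum_{i=0}^j\binom ji(pZ)^i\,\frac{(j-i)!}{m^{j-i}}
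\le\frac{(s+1)^Z}{(1-\eps)^{s}}\,\frac{j!}{m^j}\,e^{pZm}.
\]
For small $\delta$ we have $pZm\le Cs(R+1)^3e^{-cR}\le\eps s$.

\emph{Summing over skeletons.} The longest gap of $(m,u)$ has size $g\ge m/(s+1)\ge cN/s\ge cR^3$. Under $\Gamma$ it agrees with an unrestricted gap process unless that process reaches $R$. This has probability at most $Ce^{-cg}$, because a $\mathrm{Bin}(g-1,e^{-2\mu t})$ number of its sites survives. Conditioning on the other long gaps and using Lemma~\ref{L:length}(i),
\[
\sum_v\Gamma\big((m,u),(m,v)\big)\le C\sqrt{s/N}.
\]
There are at most $m^j/j!$ choices of $u$ and $2c_2N$ choices of $m$. Inserting these bounds in~\eqref{E:factor} and~\eqref{E:trace} gives $a_s\le C(s+1)^{Z+2}\vartheta^s\sqrt N$, with $C$ independent of $s$. Summing over $s$ proves the lemma.
\end{proof}

\noindent
{\bf Step 3d. Bounding the terms with many marks.} View $\psi$ as a partial injection of the positive integers. If $\psi(x)=x$, then the marked set is a union of cycles of $\psi$, and the color is constant on each cycle. Hence
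\begin{equation}\label{E:many}
\sum_{s>\delta N}a_s\le e^{-\nu t\delta N}\sum_{n\in\I}\E_n\Big[\prod_{\text{cycles }\mathcal C\text{ of }\psi}\big(1+(q-1)e^{-\nu t|\mathcal C|}\big);\ \G_2\Big].
\end{equation}
Choose an integer $\ell_0\ge1$ and $\delta_1\in(0,1)$ so that $(q-1)c_2e^{-\nu t\ell_0}$ and $\ell_0\delta_1\log q$ are both at most $\nu t\delta/4$. Complete the definition of $\G$ by setting
\[
h=8\ell_0,\qquad\eta=\delta_1/(40\ell_0).
\]

\begin{lemma}\label{L:cycles}
For $1\le\ell\le\ell_0$ and $n\in\I$,
\[
\P_n(\G_2,\ \psi\text{ has at least }\delta_1N\text{ cycles of length }\ell)\le e^{-cN\log N}.
\]
\end{lemma}

\begin{proof}
We take a union bound over sparse families of cycles. Realizing a given family will force many inversions to have their two cuts in special relative positions.

\emph{Plans.} Put $w=\lceil\delta_1N/(5D\ell)\rceil$ and $s=w\ell$. A cycle of length $\ell$ comes within distance $2D$ of at most $5D\ell$ cycles, itself included. So on the event in question we can greedily select $w$ cycles of length $\ell$ at mutual distance more than $2D$. Mark their $s$ sites in the initial sequence. Split the marks into \emph{clumps} wherever consecutive marks are more than $2D$ apart. Each clump lies in one cycle, so the number $U$ of clumps satisfies $w\le U\le s$.

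The \emph{plan} consists of the marked set, the restriction of $\psi$ to it, and the list of marks that are flipped at time $2t$. The cycles partition the clumps into $w$ groups. So the number of possible plans with $U$ clumps is at most
\begin{equation}\label{E:plans}
4^n\,\frac{w^U}{w!}\,(\ell!)^w\le C^NN^{U-w}.
\end{equation}

\emph{Hits.} Fix a plan. The \emph{terminals} are the two sides of each marked site, which move and flip with it, and the two ends of the sequence. While all marks are alive, the $s+1$ gaps form a perfect matching of the terminals. The plan prescribes the final order and orientation of the marks, and hence the matching at time $2t$. Call this the \emph{target}.

At any time, glue the current gaps end to end along the pairs of the target. This arranges all links into \emph{circles}, which are the cycles of the breakpoint graph~\cite{BP}. An inversion with cuts on two different circles joins them. Any other inversion increases the number of circles by at most one.

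Put $\rho=\log N$. An inversion is a \emph{hit} if its cuts lie on one circle, at distance at most $\rho$ along it. Each link has at most $2\rho$ such partners, so hits occur at rate at most $2r\rho$, whatever the past. Their number is therefore dominated by a Poisson variable of mean $4rt\rho$. We claim that
\begin{equation}\label{E:hits}
\text{a history in $\G_2$ that realizes the plan has at least $U-w/2$ hits.}
\end{equation}
Since $U-w/2\ge cN$, this bounds the probability of such a history by $(C\rho/N)^{U-w/2}$. Multiplying by~\eqref{E:plans} and summing over $U$ gives at most $(C\log N)^{CN}N^{-w/2}$, and the lemma follows.

\emph{Proof of~\eqref{E:hits}.} For $\tau\in[0,2t]$, connect two terminals if they share a gap at some time in $[\tau,2t]$. The connected components are the \emph{classes} at time $\tau$. Each circle at time $\tau$ lies in one class, because the target is the matching at time $2t$. The \emph{weight} of a class is the number of links in its gaps at time $2t$, plus the number of deletions in its gaps during $(\tau,2t]$. Inversions after time $\tau$ do not move links between classes. So the weight bounds the number of links of the class throughout $[\tau,2t]$. The total weight is at most $CN$.

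Let $\tau$ decrease from $2t$ to $0$. We start with $s+1$ classes, one for each gap. Two classes merge when we pass an inversion whose two new links lie in different classes. Suppose that one of the two classes has weight at most $\rho$. Just after the inversion, the circle through its new link has at most $\rho$ links and avoids the other new link. Removing the new link from this circle leaves a path that joined the two cuts before the inversion. So the inversion is a hit. Weights add under mergers and never decrease. Hence at most $CN/\rho$ mergers involve two classes of weight more than $\rho$.

Now consider a class at time $0$ with $v$ gaps. It was formed by $v-1$ mergers, so it contains at least $v-1$ hits, apart from the $CN/\rho$ exceptions in total. Call it \emph{regular} if its weight is at most $\rho$, if $v\le h$, and if at least $2h$ inversions cut its gaps. Each of these inversions has both cuts in the class. The class ends with $v$ circles, the largest possible number. So at least half of its inversions have both cuts on one circle, and in a regular class these are hits. A regular class thus contains at least $h\ge v$ hits. Summing over classes,
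\begin{equation}\label{E:count}
\#\text{hits}\ \ge\ s+1-\#\{\text{irregular classes}\}-CN/\rho .
\end{equation}

At most $CN/\rho$ classes have weight more than $\rho$, and at most $(s+1)/h$ have more than $h$ gaps. In each class with fewer than $2h$ inversions, pick one initial gap. It contains fewer than $4h$ cleanly cut links. It is one of the two end gaps, or one of the $s-U$ gaps inside clumps, or else it has more than $2D$ links and contains a whole window, which is quiet. So on $\G_2$ there are at most $2+(s-U)+\eta N/D$ such classes. By~\eqref{E:count},
\[
\#\text{hits}\ \ge\ U-1-\frac{\eta N}D-\frac{s+1}h-\frac{CN}\rho .
\]
Since $\eta N/D\le w/8$, $s/h\le w/8$ and $N/\rho=o(w)$, this proves~\eqref{E:hits}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:second}]
Outside the events of Lemma~\ref{L:cycles}, the product in~\eqref{E:many} is at most $e^{\nu t\delta N/2}$, by the choice of $\ell_0$ and $\delta_1$. It is always at most $q^{c_2N}$. So~\eqref{E:many} tends to $0$. Combine this with~\eqref{E:as} and Lemma~\ref{L:few}.
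\end{proof}

\noindent
{\bf Step 4a. Establishing mutual contiguity.} The density of $Q_t$ with respect to $\Pi\otimes\Pi$ is $p_t(|X|,|Y|)/\gamma_{|Y|}$. Let $\B$ be the event that both lengths lie in $[N/K,KN]$ and differ by at most $K\sqrt N$. By Lemma~\ref{L:length}, $P_t(\B)\ge1-\eps_0$ for a large enough constant $K$, and
\begin{equation}\label{E:band}
c\sqrt N\le\frac{dQ_t}{d(\Pi\otimes\Pi)}\le C\sqrt N\quad\text{on }\B .
\end{equation}

\begin{lemma}\label{L:contig}
If $t>t_c$, then $P_t$ and $Q_t$ are mutually contiguous.
\end{lemma}

\begin{proof}
For any event $E$, Lemma~\ref{L:second}, Cauchy--Schwarz and~\eqref{E:band} give
\[
P_t(E)\le2\eps_0+\|f\|_2\,(\Pi\otimes\Pi)(E\cap\B)^{1/2}\le2\eps_0+C\,Q_t(E)^{1/2},
\]
with $C$ depending on $\eps_0$. Since $\eps_0$ is arbitrary, $P_t\lhd Q_t$.

For the converse we use reverse hypercontractivity~\cite[Corollary~1.11]{MOS}. On any finite product probability space, let $\mathcal R_\tau$ redraw each coordinate independently with probability $1-e^{-\tau}$. Then $\|\mathcal R_\tau g\|_{p'}\ge\|g\|_p$ for positive $g$, whenever $p'<p<1$ and $\tau\ge\log\frac{1-p'}{1-p}$. Take $p=1-e^{-\tau/2}$ and let $p'$ be its conjugate exponent. The reverse H\"older inequality then gives, for all events $E,E'$,
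\begin{equation}\label{E:reverse}
\E[\mathbf 1_E\,\mathcal R_\tau\mathbf 1_{E'}]\ge\big(\P(E)\P(E')\big)^{1/p}.
\end{equation}

Choose $\nu'\in(0,\nu)$ such that $t$ still exceeds the threshold for substitution rate $\nu'$. Let $P'_t$ be the corresponding law and $L'=dP_t'/dQ_t$. By~\eqref{E:density}, for each pair of lengths $\vec n$ we have $dP_t/dQ_t=\mathcal R_\tau L'$ with $\tau=(\nu-\nu')t/2$.

Suppose that $Q_t(E)\ge\alpha>0$. Since $P_t'\lhd Q_t$, there is a constant $K'$ with $P'_t(L'>K')\le\alpha/8$ for large $N$. The lengths have the same law under $P_t$, $P_t'$ and $Q_t$. So with probability at least $\alpha/4$ they satisfy both
\[
Q_t(E\mid\vec n)\ge\alpha/2\qquad\text{and}\qquad P'_t(L'\le K'\mid\vec n)\ge1/2 .
\]
Put $E'=\{L'\ge1/4\}$. The second inequality gives $1/2\le1/4+K'Q_t(E'\mid\vec n)$. By~\eqref{E:reverse}, $P_t(E\mid\vec n)\ge\frac14(\alpha/(8K'))^{1/p}$ for these lengths. Thus $P_t(E)$ is bounded away from $0$, and $Q_t\lhd P_t$.
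\end{proof}

\begin{proof}[Proof of Theorems~\ref{T:main}(b) and~\ref{T:tree}]
Let the joining edge of $T$ have endpoints $u\in T_1$, $v\in T_2$ and length $t$. Count the endpoints of both joining edges as vertices. Under $T$ we can draw $(X_u,X_v)$ from $P_t$ and then run the process outward on $T_1$ and $T_2$. By Lemma~\ref{L:contig}, drawing it from $Q_t$ instead gives a mutually contiguous law $Q_T$, with the same distribution of lengths.

With respect to two independent stationary processes on $T_1$ and $T_2$, the law $Q_T$ has density $p_t(|X_u|,|X_v|)/\gamma_{|X_v|}$, and similarly for $Q_{T'}$. Consider the event that all lengths lie in $[N/K,KN]$ and within $K\sqrt N$ of each other. For large $K$, its probability is arbitrarily close to $1$ under both laws. On it, both densities are of order $\sqrt N$ by~\eqref{E:band}. So $Q_T$ and $Q_{T'}$ are mutually contiguous, which proves Theorem~\ref{T:tree}(a). Taking $T_1$ and $T_2$ to be single points proves Theorem~\ref{T:main}(b).

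If $t_{\max}\le t_c$, Theorem~\ref{T:main}(a) estimates all leaf distances consistently, and the four-point condition recovers the topology~\cite{Steel}. If $t_{\max}>t_c$, let $T_2$ be one leaf, and let $T_1$ be a binary tree of diameter less than $(t_{\max}-t_c)/2$ on the other leaves. Attach $T_2$, by an edge of length $(t_{\max}+t_c)/2$, to the midpoint of either of two different edges of $T_1$. The resulting trees have different topologies and mutually contiguous laws.
\end{proof}

\noindent
{\bf Step 4b. Establishing sufficiency.} Let $\mathcal E_n$ be the Dirichlet form on $L^2(\pi^{\otimes n})$ of substitutions and inversions at length $n$. Let $\mathsf E_k$ be the conditional expectation given $\mathcal K_k$. We show that a function of bounded energy is nearly a function of $\mathcal K_k$.

\begin{lemma}\label{L:energy}
For every $\alpha>0$ there is $k_0$ such that, for all large $n$, all $k\ge k_0$ and all $g$,
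\[
\|g-\mathsf E_kg\|_2^2\le\alpha\big(\|g\|_2^2+\mathcal E_n(g)\big).
\]
\end{lemma}

\begin{proof}
The left side decreases in $k$, so it suffices to find one $k$. Assume $\|g\|_2^2+\mathcal E_n(g)=1$ and write $g=\sum_x\zeta(x)\chi_x$. Then $\mathcal E_n(g)$ is the sum of $\nu\sum_xs(x)\zeta(x)^2$ and of the signed version of~\eqref{E:form}. So the markings with more than $s_0$ marks contribute at most $1/(\nu s_0)$ to $\|g\|_2^2$.

For $1\le s\le s_0$, apply Lemma~\ref{L:compare} with $R=\lfloor n^{1/3}\rfloor$ and $\eps=1/5$. By (i), the markings with a short gap of size more than $g_0$ contribute at most $C/g_0$. By (ii), $\langle\zeta,\Lrel\zeta\rangle=O(1/R)$.

Once all $j$ interior clusters have jumped, their positions take any given value with probability at most $(1+o(1))m^{-j}$. They are then within $o(1)$ of uniform in total variation. Hence $\Lrel$ has spectral gap at least $c(s_0)>0$ on each of its communicating classes. It follows that $\zeta$ is within $o(1)$, in $\ell^2$, of its average over these classes.

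A class is specified by its two end clusters and its multiset of interior clusters. After the two truncations only boundedly many classes remain. It suffices to approximate $\sum_{x\in\text{class}}\chi_x$ by a function of $\mathcal K_k$, with relative error $o(1)$. To do so, extend the sum to all ways of placing the $j$ clusters with disjoint spans between the end clusters. This adds $O(Rn^{j-1})$ basis functions, with bounded coefficients, to a sum of order $n^j$ of them. Now apply inclusion--exclusion over the pairs of clusters that overlap. Each term factors over groups of overlapping clusters, and each group has bounded span. So the extended sum is a function of $\mathcal K_k$, for $k$ large in terms of $s_0$ and $g_0$. Taking $s_0$ and $g_0$ large proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:suff}]
Choose $\tau>0$ with $t-2\tau>t_c$, and let $f$ be given by Lemma~\ref{L:second} at distance $t-2\tau$. Apply the semigroup of the full process for time $\tau$ in each variable of $f$, and call the result $\tilde f$. By reversibility, $\tilde f$ is at most the density $f_t$ of $P_t$ with respect to $\Pi\otimes\Pi$, and it has mass at least $1-\eps_0$. By the spectral theorem, $\|\tilde f\|_2^2$ and the Dirichlet form of $\tilde f$ in either variable are at most $C\|f\|_2^2\le C\sqrt N$.

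The Dirichlet form of the full process dominates $\sum_n\gamma_n\mathcal E_n$. Applying Lemma~\ref{L:energy} in each variable gives, for $k\ge k_0$,
\[
\big\|\big(\tilde f-(\mathsf E_k\otimes\mathsf E_k)\tilde f\big)\mathbf 1_\B\big\|_2^2\le C\alpha\sqrt N .
\]
By~\eqref{E:band}, $(\Pi\otimes\Pi)(\B)\le C/\sqrt N$. So the $L^1$ norm of the same function is at most $C\sqrt\alpha$. Since $\Pi$ is constant on the level sets of $\mathcal K_k$, the density of $P_t^{(k)}$ is $(\mathsf E_k\otimes\mathsf E_k)f_t$. Also $\|f_t-\tilde f\mathbf 1_\B\|_1\le2\eps_0$. Therefore
\[
\limsup_{N\to\infty}\|P_t-P_t^{(k)}\|_{TV}\le2\eps_0+C\sqrt\alpha ,
\]
where $C$ does not depend on $\alpha$. Let $\alpha\to0$ and then $\eps_0\to0$.
\end{proof}

\end{document}
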